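# Sharp Worst-Case Accuracy of the Mean Square Approximation for Small-Step Diffusion Filters With Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mean square error matrix of a diffusion normalized least mean squares filter is commonly predicted by a deterministic recursion. Xie and Guo justified this prediction on a fixed network, allowing feedback from past disturbances to the regressors. We determine how far their accuracy bound can be improved. We assume symmetric weights on a connected graph with self-loops, the cooperative information condition, martingale difference disturbances with an eighth moment bound, and a step-size $\mu$ below a network-dependent threshold. For every such network and every decay profile of the regressor dependence, we give an explicit upper bound and an example attaining it, up to constants that do not depend on the network. For $n$ sensors of bounded degree, short memory and a constant parameter, the worst normalized error has order $\sqrt{n\mu}+n\mu$. A small step-size therefore does not make the prediction reliable in a large network. The failure already occurs for independent first-order autoregressive plants.**

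***Index Terms*—Diffusion strategies, feedback, least mean squares, lower bounds, tracking performance.**

## I. Introduction

In a diffusion filter, each sensor alternates between averaging the estimates of its neighbors and correcting the result with its own measurement. Step-sizes are tuned, and the benefit of cooperation is assessed, by a deterministic recursion in which the random coefficients of the error equation are replaced by their means [2]. It is therefore important to know how accurate this recursion is.

For a single filter, the question goes back at least to Mazo [3]. Piggott and Solo [4] studied diffusion filters with stationary correlated regressors. In a control system, however, the regressors also depend on past disturbances. Guo [5] and Guo and Ljung [6] developed a theory that permits such feedback, and Chen, Liu and Guo [7] carried it over to networks. The closest result to ours is due to Xie and Guo [1, Th. 4.4]. Under a cooperative information condition, they bound the normalized error of the recursion by a multiple of
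$$\bar\delta(\mu)=\min_{t\ge1}\Big\{t\sqrt\mu\,\log^3\frac1\mu+\phi(t)\log\frac1\mu\Big\},\tag{1}$$
where $\phi(t)$ measures how well the regressors can be predicted $t$ steps ahead. The multiple depends on the network in an unspecified way. Recent work under similar conditions [8], [9] bounds the tracking error itself for other algorithms. We know of no result that determines the accuracy of the recursion under feedback as a function of the network.

We will replace (1) by $\delta+\delta^2$, where $\delta$ is an explicit sum formed from $\phi$ and the return probabilities of the random walk defined by the weights. For step-sizes in the range (12) below, this order is attained on every network. On a fixed network the result improves (1), in general by a power of $\mu$. On sparse networks it shows that the prediction can be guaranteed for a constant parameter only if $n\mu$ is small. We will also exhibit this failure for ordinary autoregressive plants.

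Several underlying ideas are known. Biases that survive averaging over many units are classical in dynamic panel models [10]. Constant-step stochastic approximation with Markovian data has a bias of order $\mu$ [11], and upper bounds for federated algorithms contain higher-order terms that do not decrease with $n$ [12]. Our telescoping of conditional expectations follows the mixingale method [13], [14], with scales chosen to suit $\phi$. The stability lemma uses an energy argument of the kind found in [1], [5] and [15].

Sections II and III describe the filter and define $\delta$. Section IV states the results, and Section V proves them. Examples and concluding remarks follow in Sections VI and VII.

## II. Problem Formulation

Sensor $i\in\{1,\dots,n\}$ observes $\varphi_k^i\in\mathbb R^m$ and $y_k^i\in\mathbb R$, where
$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad \theta_{k+1}=\theta_k+\gamma\omega_{k+1},\qquad k\ge0,$$
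and $\gamma\ge0$. Let $\mathcal A=(a_{il})$ be a symmetric stochastic matrix and let $\mu\in(0,1)$. The combine-then-adapt (CTA) filter is
$$\hat\beta_k^i=\sum_la_{il}\hat\theta_k^l,\qquad 
\hat\theta_{k+1}^i=\hat\beta_k^i+\frac{\mu\varphi_k^i}{1+\|\varphi_k^i\|^2}\big[y_k^i-(\varphi_k^i)^T\hat\beta_k^i\big].$$
Write $\mathbf A=\mathcal A\otimes I_m$, let $\mathbf 1\in\mathbb R^n$ be the vector of ones, and put
$$x_k=\operatorname{col}\{\hat\theta_k^i-\theta_k\},\qquad \beta_k=\mathbf Ax_k,\qquad F_k^i=\frac{\varphi_k^i(\varphi_k^i)^T}{1+\|\varphi_k^i\|^2},\qquad F_k=\operatorname{diag}\{F_k^i\},$$
$$\eta_k=\operatorname{col}\Big\{\frac{\varphi_k^iv_k^i}{1+\|\varphi_k^i\|^2}\Big\},\qquad \xi_{k+1}=\mu\eta_k-\gamma\mathbf 1\otimes\omega_{k+1}.$$
With $\bar F_k=\mathbb EF_k$, the error equation and its averaged version are
$$x_{k+1}=(I-\mu F_k)\mathbf Ax_k+\xi_{k+1},\qquad 
\bar x_{k+1}=(I-\mu\bar F_k)\mathbf A\bar x_k+\xi_{k+1}.\tag{2}$$
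We take $x_0=\bar x_0=0$; other initial errors are covered in Remark 4.2.

Our aim is to compare $\Pi_k=\mathbb E[x_kx_k^T]$ with $\widehat\Pi_k=\mathbb E[\bar x_k\bar x_k^T]$. Under Condition 4.3 below,
$$\widehat\Pi_{k+1}=(I-\mu\bar F_k)\mathbf A\widehat\Pi_k\mathbf A(I-\mu\bar F_k)+\mathbb E[\xi_{k+1}\xi_{k+1}^T],\tag{3}$$
which is the recursion [1, (18)]. Setting $D_k=F_k-\bar F_k$ and $z_k=x_k-\bar x_k$, we have
$$z_{k+1}=(I-\mu\bar F_k)\mathbf Az_k-\mu D_k\beta_k.\tag{4}$$

## III. Some Definitions

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. Let
$$u=\mathbf 1/\sqrt n,\qquad J=uu^T\otimes I_m,\qquad J_\perp=I-J.$$
Let $\mathcal F_k=\sigma\{\varphi_j^i,\omega_j,v_{j-1}^i:i\le n,\ j\le k\}$, and let $\mathcal F_k$ be trivial for $k<0$. The symbol $\asymp$ denotes equality up to constant factors. A network has *degree at most $d$* if every row of $\mathcal A$ has at most $d$ nonzero entries.

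*Definition 3.1:* The spectral gap, return sums and inhomogeneity of $\mathcal A$ are
$$g=1-\|\mathcal A-uu^T\|,\qquad R_t^i=\sum_{s=1}^t(\mathcal A^{2s})_{ii},\qquad 
\chi=\sup_{t\ge1}\max_i\frac{n^{-1}\sum_lR_t^l}{R_t^i}.$$
We denote by $\mathcal E(d,g_0)$ the class of networks with degree at most $d$ and $g\ge g_0>0$.

By the spectral theorem, $(\mathcal A^{2s})_{ii}$ is nonincreasing in $s$ and lies between $1/n$ and $1/n+(1-g)^{2s}$. Also, $(\mathcal A^2)_{ii}=\sum_la_{il}^2\ge1/d$. Hence, if $g>0$,
$$\max\Big\{\frac tn,\frac1d\Big\}\le R_t^i\le\min\Big\{t,\frac tn+\frac1g\Big\},\qquad 1\le\chi\le\min\Big\{n,1+\frac dg\Big\}.\tag{5}$$
For vertex-transitive weights, $\chi=1$. For suitable $d$ and $g_0$, the class $\mathcal E(d,g_0)$ contains arbitrarily large networks with self-loops, namely expanders [16].

*Definition 3.2:* A *profile* is a nonincreasing function $\phi:\{0,1,\dots\}\to[0,1]$ with $\phi(0)>0$. Put $T=\lfloor1/\mu\rfloor$ and
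$$S=\mu+\frac{n\gamma^2}{\mu},\qquad U_t^i=\sqrt{\mu^2R_t^i+\gamma^2t},\qquad U_t=\frac1{\sqrt n}\sum_{i=1}^nU_t^i,$$
with $U_0=0$. The *feedback index* is
$$\boxed{\ \delta=\frac1{\sqrt S}\sum_{t=1}^T\phi(t-1)\,(U_t-U_{t-1}).\ }\tag{6}$$

*Remark 3.1:* The number $S$ is the natural scale of $\|\widehat\Pi_k\|$. The number $U_t^i$ is the scale of that part of the combined error at sensor $i$ which entered during the last $t$ steps.

Let $p_t=\phi(t-1)-\phi(t)$ for $1\le t<T$, and $p_T=\phi(T-1)$. Summation by parts gives
$$\sqrt S\,\delta=\sum_{t=1}^Tp_tU_t,\qquad p_t\ge0.\tag{7}$$
For a single sensor, $\delta$ equals
$$\delta_1=\sqrt\mu\sum_{t=1}^T\phi(t-1)\big(\sqrt t-\sqrt{t-1}\big)\in[\phi(0)\sqrt\mu,\,1].\tag{8}$$
By (5), $\sqrt{\mu St}\le U_t\le\sqrt{n\mu St}$ and $U_1\ge\mu\sqrt{n/d}$. Thus (7) yields
$$\max\Big\{\delta_1,\ \phi(0)\mu\sqrt{\frac n{dS}}\Big\}\le\delta\le\sqrt n\,\delta_1.\tag{9}$$

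## IV. Main Results

### A. Matching Upper and Lower Bounds

*Condition 4.1 (Network):* The graph of $\mathcal A$ is connected and $a_{ii}>0$ for all $i$. In particular, $g>0$.

*Condition 4.2 (Cooperative Information [1]):* Let $G_k=n^{-1}\sum_iF_k^i$. There are an integer $h\ge1$ and constants $\lambda\in(0,1)$, $M\ge1$ such that, for all $k>s\ge0$,
$$\mathbb E\prod_{j=s+1}^k(1-\lambda_j)\le M\lambda^{k-s},\qquad 
\lambda_j=\frac1{h+1}\lambda_{\min}\Big(\sum_{q=1}^h\mathbb E[G_{j+q}|\mathcal F_j]\Big).\tag{10}$$

*Condition 4.3 (Disturbances):* The variables $v_k^i$, $\omega_{k+1}$ and $v_k^i\omega_{k+1}$ have zero conditional mean given $\mathcal F_k$. For some $\kappa$, all $k$ and all deterministic $w\in\mathbb R^{mn}$,
$$\|\omega_{k+1}\|_{L_8}\le\kappa,\qquad \|w^T\eta_k\|_{L_8}\le\kappa\|w\|.$$

*Condition 4.4 (Dependence):* For a profile $\phi$ and all $k,t\ge0$,
$$\|\mathbb E[F_k|\mathcal F_{k-t}]-\mathbb EF_k\|_{L_4}\le\phi(t).\tag{11}$$

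*Remark 4.1:* On a fixed network these conditions follow from the hypotheses of [1, Th. 4.4]. The left side of (11) is nonincreasing in $t$ and at most one, so using a profile loses nothing. As in [1], the regressors and $\phi$ may depend on $\mu$. The constant $\kappa$ is independent of $n$ if, for instance, the sensor noises are conditionally independent with uniformly bounded conditional eighth moments.

**Theorem 4.1:** Let Conditions 4.1–4.4 hold. There are $\mu_0\in(0,1)$ and $C$, depending only on $m,h,\lambda,M,\kappa$, such that if
$$\mu\le\min\{\mu_0,\ g/\chi\},\tag{12}$$
then for all $k\ge0$ we have $\|\widehat\Pi_k\|\le CS$, $\ \|z_k\|_{L_2}\le C\sqrt S\,\delta$, and
$$\|\Pi_k-\widehat\Pi_k\|\le CS(\delta+\delta^2).\tag{13}$$

The next theorem shows that (13) cannot be improved for any network or any profile.

**Theorem 4.2:** There are absolute constants $c>0$ and $\mu_0\in(0,1)$ with the following property. Let $\mathcal A$ satisfy Condition 4.1, let $\phi$ be a profile, let $\gamma\ge0$, and let $\mu$ satisfy (12). Then there is a system with $m=1$, independent Gaussian disturbances and regressors in $[1/\sqrt3,\sqrt3]$ such that:

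1. Conditions 4.2–4.4 hold with this $\phi$ and with $h=M=1$, $\lambda=7/8$, $\kappa=2$.
2. $\|\widehat\Pi_k\|=u^T\widehat\Pi_ku\to S/(1-\mu/4)$.
3. The true error satisfies
$$\liminf_{k\to\infty}u^T(\Pi_k-\widehat\Pi_k)u\ge cS(\delta+\delta^2).\tag{14}$$

On expanders, the same order governs the total mean square deviation.

**Theorem 4.3:** Suppose in addition that $\mathcal A\in\mathcal E(d,g_0)$, and allow $\mu_0,c,C$ to depend also on $d,g_0,\phi(0)$. Then (13) holds with $|\operatorname{Tr}(\Pi_k-\widehat\Pi_k)|$ on the left, and (14) holds with $\operatorname{Tr}(\Pi_k-\widehat\Pi_k)$ in place of $u^T(\Pi_k-\widehat\Pi_k)u$.

We call $\limsup_k\|\Pi_k-\widehat\Pi_k\|/S$ the *normalized error*. Its *worst case* is taken over all systems with $m=1$, the given profile, and the constants of Theorem 4.2. Theorems 4.1 and 4.2, together with (8) and (9), give the following.

**Corollary 4.1:** Let Condition 4.1 and (12) hold.

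1. On a fixed network, the worst normalized error has order $\sqrt\mu\sum_{t\le T}\phi(t-1)/\sqrt t$.
2. If $\gamma=0$, the degree is at most $d$, and $\sum_{t\ge1}\phi(t)/\sqrt t<\infty$, then it has order $\sqrt{n\mu}+n\mu$, with constants depending only on $d$ and $\phi$.

On $\mathcal E(d,g_0)$, (12) allows a range of step-sizes independent of $n$, by (5). The product $n\mu$ can therefore be arbitrarily large in part 2. This is so even if $\phi(t)=0$ for all $t\ge1$, that is, if $\mathbb E[F_k|\mathcal F_{k-1}]=\mathbb EF_k$.

*Remark 4.2:* On the same data, the error of the adapt-then-combine (ATC) filter is $\beta_k$, and its averaged equation has second moment $\mathbf A\widehat\Pi_k\mathbf A$. Since $\|\mathbf A\|=1$ and $\mathcal Au=u$, (13) and (14) hold for ATC as well. An $\mathcal F_0$-measurable initial error in $L_4$ changes $x_k$ and $\bar x_k$ by terms that vanish exponentially in $L_2$, by (27) below. It does not affect these bounds as $k\to\infty$.

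### B. Autoregressive Plants

The system in Theorem 4.2 is designed for the given network and step-size. We now consider one that is not. Fix $\theta\in(0,1)$ and let
$$y_k^i=\theta y_{k-1}^i+v_k^i,\qquad \varphi_k^i=y_{k-1}^i,\tag{15}$$
be $n$ independent stationary plants driven by independent $N(0,1)$ noises. Here $m=1$ and $\gamma=0$. Let $e_k=n^{-1}\mathbf 1^Tx_k$ be the error of the average estimate, and put
$$f=\mathbb EF_0^1,\qquad b_s=\mathbb E[F_s^1\eta_0^1],\qquad \rho=n^{-1}\operatorname{Tr}\mathcal A^2.$$
If the degree is at most $d$, then $\rho\ge1/d$.

**Theorem 4.4:** For (15), $0<b_s\le\theta^{s-1}$ for all $s\ge1$. There are $c,C>0$, depending only on $\theta$, such that for every symmetric stochastic $\mathcal A$ and every $\mu\in(0,1)$,
$$\limsup_{k\to\infty}\Big|\mathbb Ee_k+\frac\mu f\sum_{s\ge1}b_s\frac{\operatorname{Tr}\mathcal A^s}{n}\Big|\le C\mu^{3/2}.\tag{16}$$
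If $\mu\le c\rho^2$, then
$$\|\widehat\Pi_k\|\le\mu\quad\text{for all }k,\qquad\text{but}\qquad \liminf_{k\to\infty}u^T\Pi_ku\ge c\rho^2n\mu^2.\tag{17}$$
Moreover, there are $c',\mu',K'>0$, depending only on $\theta,d,g_0$, such that
$$\liminf_{k\to\infty}\frac{\operatorname{Tr}\Pi_k}{\operatorname{Tr}\widehat\Pi_k}\ge1+c'$$
whenever $\mathcal A\in\mathcal E(d,g_0)$ satisfies Condition 4.1, $\mu\le\mu'$ and $n\mu\ge K'$.

*Remark 4.3:* The growth in (17) is caused by feedback. Suppose that the regressors keep their joint law but are made independent of the noise sequence. Given the regressors, $\eta_k$ is then white with covariance at most $F_k$. Since $\mu(I-\mu F_k)^2+\mu^2F_k\le\mu I$, induction on the conditional second moment gives $\Pi_k\le\mu I$ for every $n$.

## V. Proofs of the Main Theorems

### A. Proof of Theorem 4.1

In this subsection $C$ depends only on $m,h,\lambda,M,\kappa$. For $x=\operatorname{col}\{x^i\}\in\mathbb R^{mn}$, define
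$$|x|_*=\frac1{\sqrt n}\sum_i\|x^i\|+\frac{\|x\|}{\sqrt\chi},\qquad \|x\|_{*,p}=\big\||x|_*\big\|_{L_p}.$$
Then $|x|_*\le2\|x\|$ and $|\mathbf Ax|_*\le|x|_*$. Also, $|Dx|_*\le\|D\||x|_*$ for block diagonal $D$. Since $\|Jx\|\le|x|_*$ and $\|x\|\le\sqrt\chi|x|_*$, every matrix $B$ satisfies
$$\|Bx\|\le\big(\|B\|+\sqrt\chi\|BJ_\perp\|\big)|x|_*.\tag{18}$$

Let $\Psi(k,j)$ and $\bar\Psi(k,j)$ be the transition matrices from time $j$ to time $k$ of the two equations (2). Put
$$K(k,j)=\|\Psi(k,j)\|_{L_8}+\sqrt\chi\,\|\Psi(k,j)J_\perp\|_{L_8},$$
and define $\bar K(k,j)$ in the same way from $\bar\Psi$. We first need stability with constants free of the network.

*Lemma 5.1:* Under Conditions 4.1 and 4.2, there is $\mu_0\in(0,1)$, depending only on $h$ and $\lambda$, such that (12) implies
$$\mu\sum_{j=0}^k\big[K(k,j)+K(k,j)^2\big]\le C\qquad\text{for all }k.$$
The same holds for $\bar K$.

The proof is in Appendix A. From now on we assume (12). Set $\beta_j=\xi_j=0$ for $j\le0$, and $F_j=0$ for $j<0$. Iterating (2) gives
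$$\beta_k-\mathbf A^t\beta_{k-t}=\sum_{s=1}^t\mathbf A^s\big(\xi_{k-s+1}-\mu F_{k-s}\beta_{k-s}\big).\tag{19}$$
The numbers $\nu_s^i=\mu^2(\mathcal A^{2s})_{ii}+\gamma^2$ are nonincreasing in $s$, and $(U_t^i)^2=\sum_{s\le t}\nu_s^i$. Hence $U_t/\sqrt t$ is nonincreasing. Since $1/2\le\mu T\le1$,
$$\mu t\,U_T\le\sqrt{\mu t}\,U_T\le U_t,\qquad 0\le t\le T.\tag{20}$$

*Lemma 5.2:* Under Conditions 4.1–4.3, for all $k$ and $0\le t\le T$,
$$\|\beta_k\|_{*,4}+\|\mathbf A\bar x_k\|_{*,4}\le CU_T,\qquad \|\beta_k-\mathbf A^t\beta_{k-t}\|_{*,4}\le CU_t.$$

*Proof:* By the Burkholder and Minkowski inequalities [17], real martingale differences $\zeta_s$ satisfy $\|\sum\zeta_s\|_{L_8}^2\le C\sum\|\zeta_s\|_{L_8}^2$ with an absolute constant. By Condition 4.3, each coordinate of the $i$th block of $\mathbf A^s\xi_j$ has $L_8$-norm at most $\kappa\sqrt{2\nu_s^i}$. Thus, for deterministic scalars $q_s$, the vector $Y=\sum_{s\ge1}q_s\mathbf A^s\xi_{k-s+1}$ satisfies
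$$\|Y^i\|_{L_8}^2\le C\sum_sq_s^2\nu_s^i.$$
Suppose that the right side is at most $C(U_t^i)^2$ for all $i$. The definition of $\chi$ gives $\sum_i(U_t^i)^2\le\chi n\min_i(U_t^i)^2\le\chi U_t^2$. Therefore
$$\|Y\|_{*,8}\le\frac1{\sqrt n}\sum_i\|Y^i\|_{L_8}+\Big(\frac1\chi\sum_i\|Y^i\|_{L_8}^2\Big)^{1/2}\le CU_t.\tag{21}$$

Define $\tilde x_{k+1}=(1-\mu)\mathbf A\tilde x_k+\xi_{k+1}$ with $\tilde x_0=0$. Then $\mathbf A\tilde x_k$ is the vector $Y$ with $q_s=(1-\mu)^{s-1}$, and
$$\sum_sq_s^2\nu_s^i\le(U_T^i)^2+\nu_T^i/\mu\le3(U_T^i)^2.$$
So $\|\mathbf A\tilde x_k\|_{*,8}\le CU_T$ by (21). Subtracting the two recursions gives
$$x_k-\tilde x_k=\mu\sum_{j=0}^{k-1}\Psi(k,j+1)(I-F_j)\mathbf A\tilde x_j.$$
By (18), Hölder's inequality and Lemma 5.1, this vector has $L_4$-norm at most $CU_T$. Hence $\|\beta_k\|_{*,4}\le CU_T$. The argument for $\mathbf A\bar x_k$ is identical, with $\bar F$ and $\bar\Psi$.

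Finally, apply (21) to (19), with $q_s=1$ for $s\le t$ and $q_s=0$ otherwise. The resulting bound $CU_t+C\mu tU_T$ is at most $CU_t$ by (20). ∎

*Proof of Theorem 4.1:* Define $0=t_0<t_1<\dots<t_N=T$ as follows: $t_{l+1}$ is the first $t>t_l$ for which $\phi(t)\le\phi(t_l)/2$ or $t=T$. Then $\phi(t)\ge\phi(t_l)/2$ for $t_l\le t<t_{l+1}$, and $\sum_{l=i}^{N-1}\phi(t_l)\le2\phi(t_i)$. Exchanging the order of summation gives
$$\sum_{l<N}\phi(t_l)U_{t_{l+1}}\le2\sum_{i<N}\phi(t_i)\big(U_{t_{i+1}}-U_{t_i}\big)\le4\sqrt S\,\delta.\tag{22}$$

Put $D_{j,l}=\mathbb E[D_j|\mathcal F_{j-t_l}]$ and $\beta_{j,l}=\mathbf A^{t_l}\beta_{j-t_l}$. Both are $\mathcal F_{j-t_l}$-measurable, and
$$D_j\beta_j=\sum_{l<N}(P_{j,l}+Q_{j,l})+D_{j,N}\beta_{j,N},$$
where
$$P_{j,l}=(D_{j,l}-D_{j,l+1})\beta_{j,l+1},\qquad Q_{j,l}=D_{j,l}(\beta_{j,l}-\beta_{j,l+1}).$$
Condition 4.4, Lemma 5.2 and Hölder's inequality give
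$$\|P_{j,l}\|_{*,2}\le C\phi(t_l)U_T,\qquad \|Q_{j,l}\|_{*,2}\le C\phi(t_l)U_{t_{l+1}},$$
$$\|D_{j,N}\beta_{j,N}\|_{*,2}\le C\phi(t_{N-1})U_{t_N}.$$

By (4), $z_k=-\mu\sum_{j<k}\bar\Psi(k,j+1)D_j\beta_j$. By (18), Lemma 5.1 and (22), the terms $Q_{j,l}$ and $D_{j,N}\beta_{j,N}$ together contribute at most $C\sqrt S\delta$ to $\|z_k\|_{L_2}$.

The vector $P_{j,l}$ is $\mathcal F_j$-measurable and has zero conditional mean given $\mathcal F_{j-t_{l+1}}$. Since $\bar\Psi$ is deterministic, the vectors $\bar\Psi(k,j+1)P_{j,l}$ are orthogonal in $L_2$ when their indices $j$ differ by at least $t_{l+1}$. Consequently,
$$\begin{aligned}
\Big\|\mu\sum_{j<k}\bar\Psi(k,j+1)P_{j,l}\Big\|_{L_2}^2
&\le2t_{l+1}\mu^2\sum_{j<k}\bar K(k,j+1)^2\|P_{j,l}\|_{*,2}^2\\
&\le C\mu t_{l+1}\phi(t_l)^2U_T^2\le C\phi(t_l)^2U_{t_{l+1}}^2,
\end{aligned}$$
where the last step is (20). Taking square roots, summing over $l$ and using (22), we obtain $\|z_k\|_{L_2}\le C\sqrt S\delta$.

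For a unit vector $w$, orthogonality of the $\xi_j$ and Lemma 5.1 give
$$\mathbb E(w^T\bar x_k)^2\le C(\mu^2+n\gamma^2)\sum_{j\le k}\|\bar\Psi(k,j)\|^2\le CS.$$
The bound (13) now follows from the identity
$$w^T(\Pi_k-\widehat\Pi_k)w=2\mathbb E[(w^T\bar x_k)(w^Tz_k)]+\mathbb E(w^Tz_k)^2\tag{23}$$
and the Schwarz inequality. ∎

### B. Proof of Theorem 4.2

The idea is to lower the gain of a sensor when its recent disturbances point in the direction of the network's average error, and to raise it otherwise.

*Step 1: Construction.* Let $\varepsilon\in(0,1/4]$ be an absolute constant, to be chosen below. Put $a=\varepsilon\phi(0)$ and $r=1-\mu/2$. For signs $\sigma_k^i\in\{-1,1\}$, set
$$F_k^i=\tfrac12-a\sigma_k^i,\qquad \varphi_k^i=\sqrt{F_k^i/(1-F_k^i)}.$$
For either sign,
$$\frac{\varphi_k^i}{1+(\varphi_k^i)^2}=\sqrt{\tfrac14-a^2}.$$
Take independent $v_k^i\sim N(0,(\frac14-a^2)^{-1})$ and $\omega_k\sim N(0,1)$. However the signs are chosen, the $\xi_k$, $k\ge1$, are then independent with law $N(0,\mu^2I+\gamma^2\mathbf 1\mathbf 1^T)$.

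Define, from the disturbances alone and with $\bar x_0=0$,
$$\bar x_{k+1}=r\mathcal A\bar x_k+\xi_{k+1},\qquad X_k=u^T\bar x_k,\qquad W_{k,t}=\sum_{s=1}^tr^{s-1}\mathcal A^s\xi_{k-s+1}.$$
Let the lags $\tau_k$ be independent of each other and of the disturbances, with $\mathbb P(\tau_k=t)=p_t/\phi(0)$ for $1\le t\le T$. For $k\le T$, let the $\sigma_k^i$ be fair signs independent of everything else. For $k>T$, put
$$\sigma_k^i=\operatorname{sgn}(X_{k-\tau_k})\operatorname{sgn}(W_{k,\tau_k}^i).\tag{24}$$
Both arguments are nonzero almost surely.

*Step 2: Verification of the conditions.* Since $F_k^i\ge1/4$, we have $\lambda_k\ge1/8$ with $h=1$. This gives Condition 4.2. Condition 4.3 holds with $\kappa=2$, because a standard normal variable has $L_8$-norm $105^{1/8}<2$.

Let $\mathcal H_k$ be generated by $\mathcal F_k$ and the lags up to time $k$. For $k>T$, the variable $W_{k,t}^i$ is symmetric and independent of $\mathcal H_{k-t}$. So for $s\ge1$ the lags $t\le s$ contribute zero to $\mathbb E[\sigma_k^i|\mathcal H_{k-s}]$, and
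$$|\mathbb E[\sigma_k^i|\mathcal H_{k-s}]|\le\mathbb P(\tau_k>s)\le\phi(s)/\phi(0).$$
This bound is trivial for $s=0$ or $k\le T$. Taking $s=T$ shows that $\mathbb E\sigma_k^i=0$. Hence $\bar F_k=I/2$, the sequence $\bar x_k$ above agrees with (2), and Condition 4.4 holds even with the profile $\varepsilon\phi$.

The index (6) is linear in the profile. Theorem 4.1 therefore gives
$$\|z_k\|_{L_2}\le C_0\varepsilon\sqrt S\,\delta,\tag{25}$$
where $C_0$ is absolute and does not depend on $\varepsilon$. Furthermore,
$$\widehat\Pi_k=\sum_{s=0}^{k-1}r^{2s}\big(\mu^2\mathcal A^{2s}+\gamma^2\mathbf 1\mathbf 1^T\big).$$
Thus $\|\widehat\Pi_k\|=\mathbb EX_k^2$, which increases to $S/(1-\mu/4)\in(S,4S/3]$. Parts 1 and 2 are proved.

*Step 3: A Gaussian computation.* Take $j>T$ so large that $\mathbb EX_{j-T}^2\ge S$. Fix $i$ and $1\le t\le T$, and write
$$X=X_{j-t},\qquad Y=r^t(\mathcal A^{t+1}\bar x_{j-t})^i,\qquad W=W_{j,t}^i,\qquad Z=u^TW_{j,t}.$$
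Then $(\mathcal A\bar x_j)^i=W+Y$ and $X_j=r^tX+Z$. The centered Gaussian pairs $(X,Y)$ and $(W,Z)$ are independent. Each pair has nonnegative covariance, since $\mathcal A$, $u$ and the covariance of $\xi_k$ have nonnegative entries. It follows that
$$\begin{aligned}
&\mathbb E[\operatorname{sgn}(X)\operatorname{sgn}(W)(W+Y)(r^tX+Z)]\\
&\qquad=r^t\,\mathbb E|X|\,\mathbb E|W|+\mathbb E[Y\operatorname{sgn}X]\,\mathbb E[Z\operatorname{sgn}W]
\ \ge\ r^t\,\mathbb E|X|\,\mathbb E|W|.
\end{aligned}$$
Here $r^t\ge1-\mu T/2\ge1/2$, $\ \mathbb EX^2\ge S$, and $\mathbb EW^2=\sum_{s\le t}r^{2s-2}\nu_s^i\ge(U_t^i)^2/4$. The last expression is therefore at least $\sqrt S\,U_t^i/(2\pi)$.

Let $\Sigma_j=\operatorname{diag}\{\sigma_j^i\}$. Averaging over $\tau_j$, summing over $i$ and using (7), we get
$$a\,\mathbb E[X_j\,u^T\Sigma_j\mathcal A\bar x_j]\ge\frac{\varepsilon S\delta}{2\pi}.\tag{26}$$

*Step 4: Conclusion.* Since $D_j=-a\Sigma_j$, (4) gives
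$$u^Tz_k=\mu a\sum_{j<k}r^{k-j-1}u^T\Sigma_j\mathcal A\bar x_j+\mu a\sum_{j<k}r^{k-j-1}u^T\Sigma_j\mathcal Az_j.$$
By (25), the second sum has $L_2$-norm at most $2C_0\varepsilon^2\sqrt S\delta$. For the first sum, use $\mathbb E[X_k|\mathcal H_j]=r^{k-j}X_j$, (26), and
$$\mu\sum_{s\ge1}r^{2s-1}=\frac r{1-\mu/4}\ge\frac12.$$
The finitely many indices $j$ not covered by (26) make a vanishing contribution as $k\to\infty$. Hence
$$\liminf_{k\to\infty}\mathbb E[X_k\,u^Tz_k]\ge\Big(\frac\varepsilon{4\pi}-3C_0\varepsilon^2\Big)S\delta.$$
Choose $\varepsilon=\min\{1/4,\,1/(24\pi C_0)\}$. The right side is then at least $c_1S\delta$, where $c_1=\varepsilon/(8\pi)$. Since $\mathbb EX_k^2\le4S/3$, the Schwarz inequality also gives
$$\liminf_{k\to\infty}\mathbb E(u^Tz_k)^2\ge\tfrac34c_1^2S\delta^2.$$
Substituting both bounds into (23), with $w=u$, proves (14). ∎

### C. Proof of Theorem 4.3

*Lemma 5.3:* Assume Conditions 4.1–4.3, (12), and $\mathcal A\in\mathcal E(d,g_0)$. Then, with $C$ depending also on $d$ and $g_0$,
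$$\operatorname{Tr}\widehat\Pi_k\le C(S+n\mu^2),\qquad |\operatorname{Tr}J_\perp(\Pi_k-\widehat\Pi_k)|\le C\mu(S+n\mu^2).$$

*Proof:* Put $V=(S+n\mu^2)^{1/2}$. By (5), $\chi\le C$ and $U_T\le CV$. Lemma 5.2 gives $\|\beta_k\|_{L_2}+\|\mathbf A\bar x_k\|_{L_2}\le CV$. Also $\|\xi_k\|_{L_2}\le CV$, so (2) gives $\|x_k\|_{L_2}+\|\bar x_k\|_{L_2}\le CV$. This proves the first bound. Next,
$$J_\perp z_{k+1}=\mathbf AJ_\perp z_k-\mu J_\perp(F_k\beta_k-\bar F_k\mathbf A\bar x_k),$$
and $\|\mathbf AJ_\perp\|\le1-g_0$. Thus $\|J_\perp z_k\|_{L_2}\le C\mu V$. The second bound follows from
$$\operatorname{Tr}J_\perp(\Pi_k-\widehat\Pi_k)=\mathbb E[(J_\perp z_k)^T(x_k+\bar x_k)].\qquad∎$$

*Proof of Theorem 4.3:* By (8) and (9),
$$S(\delta+\delta^2)\ge\phi(0)\sqrt\mu\,S+\phi(0)^2n\mu^2/d\ge c\sqrt\mu\,(S+n\mu^2).$$
So the $J_\perp$ part of the trace is at most $C\sqrt\mu\,S(\delta+\delta^2)$ in absolute value. The $J$ part is at most $m\|\Pi_k-\widehat\Pi_k\|$ in absolute value, and it equals $u^T(\Pi_k-\widehat\Pi_k)u$ when $m=1$. Both claims follow from Theorems 4.1 and 4.2 after decreasing $\mu_0$. ∎

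### D. Proof of Theorem 4.4

Write $\mathsf F(x)=x^2/(1+x^2)$ and $\mathsf L(x)=x/(1+x^2)$. The coefficient of $v_0^1$ in $\varphi_s^1$ is $\theta^{s-1}$, so Gaussian integration by parts gives
$$b_s=\theta^{s-1}\mathbb E[\mathsf F'(\varphi_s^1)\mathsf L(\varphi_0^1)].$$
Both $\mathsf F'$ and $\mathsf L$ are odd, positive on $(0,\infty)$, and bounded by one. The pair $(\varphi_s^1,\varphi_0^1)$ has positive correlation, so its density is larger at $(x,y)$ than at $(x,-y)$ whenever $xy>0$. Hence $0<b_s\le\theta^{s-1}$.

We next bound $\beta_k$ without using the spectral gap. For $v\sim N(0,1)$ and any $x$, we have $\mathbb E\mathsf F(x+v)\ge\frac12\mathbb P(|v|\ge1)>1/8$. Thus $\mathbb E[F_k|\mathcal F_{k-1}]\ge I/8$ for $k\ge1$. Also $\mathbb E\|\eta_k\|^2\le n/4$.

The vector $\beta_k'=\beta_k-\mu\mathcal A\eta_{k-1}$ is $\mathcal F_{k-1}$-measurable, and $\mathbb E\|\beta_k'\|^2\ge\mathbb E\|\beta_k\|^2-n\mu^2/4$. Therefore
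$$\mathbb E[\beta_k^TF_k\beta_k]\ge\tfrac12\mathbb E[(\beta_k')^TF_k\beta_k']-\tfrac14n\mu^2\ge\tfrac1{16}\mathbb E\|\beta_k\|^2-\tfrac12n\mu^2.$$
Using $(I-\mu F_k)^2\le I-\mu F_k$ in (2), we obtain
$$\mathbb E\|\beta_{k+1}\|^2\le(1-\mu/16)\,\mathbb E\|\beta_k\|^2+n\mu^2.$$
So $\|\beta_k\|_{L_2}\le4\sqrt{n\mu}$ for all $k$.

Averaging (2) over the sensors gives
$$\mathbb Ee_{k+1}=(1-\mu f)\mathbb Ee_k-\mu q_k,\qquad q_k=\frac1n\sum_i\mathbb E[D_k^i\beta_k^i].$$
Substitute (19), with $t=k$, into $q_k$. By independence and stationarity, $\mathbb E[D_k^i\eta_{k-s}^l]$ equals $b_s$ if $l=i$, and zero otherwise.

For the remaining terms we use Gebelein's inequality [18]. It states that for a Gaussian pair $(X,Y)$ with correlation $\varrho$ and a centered $\psi(Y)\in L_2$, one has $\|\mathbb E[\psi(Y)|X]\|_{L_2}\le|\varrho|\,\|\psi(Y)\|_{L_2}$. With the Markov property, this gives $\|\mathbb E[D_k^i|\mathcal F_{k-s}]\|_{L_2}\le\theta^s$. Since $\mathcal A^sF_{k-s}\beta_{k-s}$ is $\mathcal F_{k-s}$-measurable, the Schwarz inequality yields
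$$\Big|q_k-\mu\sum_{s=1}^kb_s\frac{\operatorname{Tr}\mathcal A^s}n\Big|\le\frac\mu{\sqrt n}\sum_{s=1}^k\theta^s\|\beta_{k-s}\|_{L_2}\le\frac{4\mu^{3/2}}{1-\theta}.$$
Solving the scalar recursion proves (16).

All terms of the series in (16) are nonnegative, and the second is $b_2\rho$. Hence $\liminf_k|\mathbb Ee_k|\ge\mu b_2\rho/(2f)$ if $\mu\le c\rho^2$ with $c$ small. Since $u^T\Pi_ku=n\mathbb Ee_k^2$, the lower bound in (17) follows. The upper bound follows from (3) by induction, because $\mathbb E[\eta_k\eta_k^T]\le fI$ and $\mu(1-\mu f)^2+\mu^2f\le\mu$.

Finally, Conditions 4.2 and 4.3 hold with $h=M=\kappa=1$ and $\lambda=15/16$. On $\mathcal E(d,g_0)$ and for small $\mu$, Lemma 5.3 and (17) give $\operatorname{Tr}\widehat\Pi_k\le C(\mu+n\mu^2)$ and
$$\liminf_{k\to\infty}\operatorname{Tr}(\Pi_k-\widehat\Pi_k)\ge cn\mu^2/d^2-\mu-C\mu(\mu+n\mu^2).$$
Taking $\mu'$ small and $K'$ large proves the last assertion. ∎

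## VI. Examples

Examples 1–3 assume Condition 4.1 and (12).

*Example 1 (A fixed network):* Let $\phi(t)=(1+t)^{-b}$ with $b>0$. Up to logarithms, (1) has order $\mu^{b/(2+2b)}$. By Corollary 4.1, the exact worst-case order is
$$\mu^b\quad(b<\tfrac12),\qquad \sqrt\mu\log\tfrac1\mu\quad(b=\tfrac12),\qquad \sqrt\mu\quad(b>\tfrac12).$$
For $b=1$, the exponent improves from $1/4$ to $1/2$, and no further improvement is possible.

*Example 2 (Topology):* Let $\gamma=0$. For vertex-transitive weights, $U_t^2=\mu^2\sum_{s\le t}\operatorname{Tr}\mathcal A^{2s}$. With equal weights on each sensor and its neighbors, $\operatorname{Tr}\mathcal A^{2s}$ has order $1$ on the complete graph, $1+n/s$ on the square torus, and $1+n/\sqrt s$ on the ring. Together with (5), this gives the following orders for $t\ge1$, which can be substituted directly into (7).

| Network | Order of $U_t/\mu$ |
|---|---|
| Complete graph | $\sqrt t$ |
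| $\mathcal E(d,g_0)$ | $\sqrt t+\sqrt n$ |
| Square torus | $\sqrt t+\sqrt{n\log(1+t)}$ |
| Ring | $\sqrt t+\sqrt n\,t^{1/4}$ |

The complete graph behaves like a single sensor. On a graph of bounded degree, (9) shows that no choice of symmetric weights removes the term $\sqrt{n\mu}$.

*Example 3 (Tracking):* For the system of Theorem 4.2, recursion (3) predicts that the average estimate has mean square error of order $\mu/n+\gamma^2/\mu$. At $\mu=\gamma\sqrt n$, if this value satisfies (12), the prediction has order $\gamma/\sqrt n$.

However, if $\phi(0)=1$ and the degree is at most $d$, then (9) and (14) show that the true limiting error is at least
$$\frac{\gamma^2}\mu+\frac{c\mu^2}d\ \ge\ c'd^{-1/3}\gamma^{4/3},$$
with absolute $c,c'>0$. In the worst case, this floor holds for every step-size in (12) and every number of sensors.

*Example 4 (An individual sensor):* Consider the plants (15) on a star with $n\ge2$ sensors and weight $1/n$ on each edge. Each leaf has self-weight $1-1/n$, so $\rho\ge1/8$. The ATC error of the central sensor is exactly $e_k$. For small $\mu$, (17) shows that its predicted mean square error is at most $\mu/n$, while its true limiting error is at least a constant times $\mu^2$.

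## VII. Concluding Remarks

Under Conditions 4.1–4.4 and for step-sizes satisfying (12), the worst normalized error of the mean square recursion has order $\delta+\delta^2$. This gives the best possible form of the accuracy factor in [1, Th. 4.4], including its dependence on the network. The results are consistent with [1], where the network is fixed as $\mu\to0$. They show that, under feedback, this limit is not uniform over sparse networks.

We have not determined the exact order for $\mu>g/\chi$, although Theorem 4.4 gives a lower bound there when $\mu\le c\rho^2$. Unequal step-sizes are not treated. It would also be useful to know whether a local correction can cancel the leading bias in (16) without slowing the tracking.

## Appendix A
## Proof of Lemma 5.1

Choose an integer $H\ge2$ such that
$$h^2+2h\sqrt{2hH}\le\tfrac12H\log(1/\lambda),$$
and put $\mu_0=1/H$. By (12), $\mu H\le1$ and $\mu\le g$.

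*Step 1: One block.* Let $\mathcal I=\{s,\dots,s+H-1\}$ and $\ell=\lambda_{\min}(\sum_{j\in\mathcal I}G_j)\le H$. We claim that
$$\|\Psi(s+H,s)\|^2\le1-\mu\ell/8.$$
Take a unit vector $w_s$, let $w_{j+1}=(I-\mu F_j)\mathbf Aw_j$, and put $E=1-\|w_{s+H}\|^2$. We have $\|w\|^2-\|\mathbf Aw\|^2\ge g\|J_\perp w\|^2$ and $(I-\mu F_j)^2\le I-\mu F_j$. Therefore
$$E\ge\mu\sum_{j\in\mathcal I}\big(\|J_\perp w_j\|^2+\|F_j^{1/2}\mathbf Aw_j\|^2\big).$$
Choose $j_0\in\mathcal I$ with $\|J_\perp w_{j_0}\|^2\le E/(\mu H)$, and put $w^\circ=Jw_{j_0}$. Then
$$\|w^\circ\|^2\ge1-E-E/(\mu H).$$
Since $Jw_{j+1}-Jw_j=-\mu JF_j\mathbf Aw_j$, the Schwarz inequality gives $\|Jw_j-w^\circ\|^2\le\mu HE\le E$ for $j\in\mathcal I$. Writing $w^\circ=\mathbf Aw_j-\mathbf AJ_\perp w_j+(w^\circ-Jw_j)$, we obtain
$$\mu\ell-2E\le\mu\ell\|w^\circ\|^2\le\mu\sum_{j\in\mathcal I}\|F_j^{1/2}w^\circ\|^2\le6E.$$
This proves the claim. The same argument applies to $\bar\Psi$, with $\ell$ replaced by $\lambda_{\min}(\sum_{j\in\mathcal I}\mathbb EG_j)\ge\mathbb E\ell$.

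*Step 2: Many blocks.* Put $\Lambda_j=(h+1)\lambda_j$ and $\epsilon=\mu/h$. Since $\lambda_j\le h/(h+1)$, we have $e^{-\Lambda_j}\le1-\lambda_j$. By (10) and Jensen's inequality, any $t$ consecutive positive indices satisfy
$$\mathbb E\exp\Big(-\epsilon\sum_j\Lambda_j\Big)\le M\lambda^{\epsilon t}.$$
For the block $\mathcal I$, define
$$\Gamma=\sum_{q=1}^h\ \sum_{j:\,j,\,j+q\in\mathcal I}\big(\mathbb E[G_{j+q}|\mathcal F_j]-G_{j+q}\big).$$
At most $h^2$ pairs $(j,q)$ have $j\in\mathcal I$ and $j+q\notin\mathcal I$. Evaluating the matrices in (10) at a unit eigenvector for $\ell$ therefore gives
$$\sum_{j\in\mathcal I}\Lambda_j\le h\ell+h^2+\|\Gamma\|.$$

We have $\|\Gamma\|\le hH$, and each $G_j$ has Frobenius norm at most one. For fixed $q$, summands of $\Gamma$ whose indices differ by at least $q$ are orthogonal in the Frobenius inner product, conditionally on $\mathcal F_s$. Hence $\mathbb E[\|\Gamma\|\,|\mathcal F_s]\le h\sqrt{2hH}$. As $\epsilon\|\Gamma\|\le1$ and $e^x\le1+2x$ on $[0,1]$,
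$$\mathbb E[e^{\epsilon\|\Gamma\|}|\mathcal F_s]\le\exp\big(2\epsilon h\sqrt{2hH}\big).$$

Consider $N$ consecutive blocks starting at a positive time, with eigenvalues $\ell_1,\dots,\ell_N$. The Schwarz inequality, successive conditioning and the choice of $H$ give
$$\mathbb E\exp\Big(-\frac\mu2\sum_b\ell_b\Big)\le\Big[M\lambda^{\epsilon NH}e^{\epsilon N(h^2+2h\sqrt{2hH})}\Big]^{1/2}\le M^{1/2}\lambda^{\mu NH/(4h)}.$$
By Step 1, the left side bounds $\mathbb E\|\Psi\|^8$ over these blocks. By Jensen's inequality it also bounds $\|\bar\Psi\|^8$. Every factor of $\Psi$ and $\bar\Psi$ is a contraction, so we may discard the first factor and an incomplete last block. With $\alpha=\log(1/\lambda)/(32h)$, this yields
$$\|\Psi(k,j)\|_{L_8}+\|\bar\Psi(k,j)\|\le Ce^{-\alpha\mu(k-j)},\qquad 0\le j\le k.\tag{27}$$

*Step 3: Disagreement directions.* Fix $k$ and put $\pi_j=\|\Psi(k,j)J_\perp\|_{L_8}\le1$. From $\Psi(k,j)=\Psi(k,j+1)(I-\mu F_j)\mathbf A$ we get
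$$\pi_j\le(1-g)\pi_{j+1}+\mu\|\Psi(k,j+1)\|_{L_8},\qquad j<k.$$
Summing and using (27) gives $\sum_j\pi_j^2\le\sum_j\pi_j\le C/g$. Since $\chi\ge1$ and $\mu\chi\le g$,
$$\mu\sum_j\big(\sqrt\chi\,\pi_j+\chi\pi_j^2\big)\le C.$$
Together with (27), this proves the lemma for $K$. The proof for $\bar K$ is the same. ∎
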